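\documentclass[a4paper,11pt]{article}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\la}{\lambda}
\newcommand{\Var}{{\rm Var}}
\newcommand{\mean}{\mathsf{m}}
\newcommand{\cnl}{c_{n,\la}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\sffamily\bfseries A Short Proof of the Transfer Risk Bound for Learning-to-Learn SGD with Biased Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

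\begin{document}
\maketitle

\begin{abstract}
\noindent We revisit the excess transfer risk bound of Denevi, Ciliberto, Grazzi and Pontil for a fully online method that learns the bias of regularized Stochastic Gradient Descent from a stream of tasks. Existing proofs introduce a convex surrogate of the transfer risk and use duality to show that the method follows approximate subgradients of it. We give a proof that needs neither the surrogate nor duality. It consists of the textbook single-task calculation, carried out against a competitor who is allowed a different bias, and two substitutions in the resulting inequality. We obtain the theorem for the same algorithms, assumptions and hyper-parameters, with a slightly smaller constant.
\end{abstract}

\section{Introduction}

Learning-to-learn (LTL) uses the data of past tasks to choose an algorithm for future tasks from the same environment \cite{baxter}. A basic instance was studied by Denevi, Ciliberto, Grazzi and Pontil \cite{dcgp}. Their \emph{inner algorithm} makes one pass of Stochastic Gradient Descent (SGD) over the $n$ points of a task, with a quadratic penalty centered at a bias vector $h$. After each task, their \emph{meta-algorithm} moves $h$ in the direction of the last inner iterate, and after $T$ tasks it returns the average $\bar h_T$ of the biases it has used. The main theorem of \cite{dcgp} states that, for convex Lipschitz losses, the inner algorithm with bias $\bar h_T$ has excess risk of order
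\[
\Var_\mean \sqrt{\frac{\log n + 1}{n}} + \frac{\|\mean\|}{\sqrt T}
\]
on a new task. Here $\mean$ is the mean of the tasks' weight vectors and $\Var_\mean$ measures their spread.

Two things make this more than a routine SGD bound. The transfer risk is not convex in $h$, so it is unclear why biases may be averaged. Moreover, the meta-algorithm does not follow the gradient of the transfer risk. In \cite{dcgp} the first issue is handled by a convex surrogate, the minimum of the regularized empirical risk. The second is handled by proving that the last inner iterate yields an $\epsilon$-subgradient of this surrogate. That step occupies five appendices \cite[Apps.~A--E]{dcgp}, which use $\epsilon$-subdifferential calculus, Fenchel duality, Moreau envelopes and an interpretation of SGD as dual coordinate descent.

\medskip
\noindent{\bf Contributions.} We resolve both issues with one elementary inequality (Prop.~\ref{prop:key}). It compares the inner algorithm, run with bias $h$, to an arbitrary vector $w$ whose penalty is centered at an arbitrary second bias $b$. Its proof is the usual analysis of strongly convex SGD with one additional inner product. Taking $w$ to be the target vector of the task reduces meta-learning to a linear regret bound. Taking $w$ to be \emph{the output of the inner algorithm itself}, run with bias $b$ on a second dataset, shows that biases may be averaged. Hence no surrogate, empirical minimizer or dual problem is introduced, and there is no gradient error to control. Apart from two telescoping sums, both written out below, we use only the definition of a subgradient and Jensen's inequality.

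\medskip
\noindent{\bf Paper Organization.} Sec.~\ref{sec:prelim} fixes the setting. Sec.~\ref{sec:inner} proves the inequality, Sec.~\ref{sec:compare} makes the two substitutions, and Sec.~\ref{sec:meta} deduces the theorem. Sec.~\ref{sec:conclusion} concludes. The remarks are not used in the proofs.

\medskip
\noindent{\bf Previous Work.} The algorithms and the theorem are due to \cite{dcgp}. The closest later analysis is \cite{owo}, which extends them to mirror descent and to adversarial data, retaining the surrogate and the primal-dual treatment of its approximate subgradients. The shorter argument in \cite{conditional} assumes that each task is solved by exact regularized empirical risk minimization, and it refers to \cite{dcgp,owo} for the one-pass method.

Several of our ingredients are known. The two telescoping sums are those of \cite{hak} and \cite{zinkevich}, and the passage from losses to risks is the standard online-to-batch conversion \cite{ccg}. The running average formula in Eq.~\eqref{eq:running} appears in \cite[App.~E]{dcgp}, following \cite{gap}. Splitting both the iterate and the competitor into two summands, each handled by its own learner, is the device of \cite[Thm.~1]{cutkosky}; a split into a bias and a task-specific part is used for a different, parameter-free, LTL method in \cite{free}. A regret bound across tasks controls a bias drawn at random among the meta-iterates, as in \cite[App.~B.4]{provable}, but by itself it does not control their average. Averaged meta-iterates are treated in \cite{aruba}, again through a convex upper bound. Finally, Prop.~\ref{prop:key} has the shape of the lower inequality in the definition of an inexact oracle \cite{dgn}. What we have not seen before is its direct primal derivation for this method, and its use with the algorithm as its own competitor, which removes the surrogate.

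\section{Preliminaries}
\label{sec:prelim}

We work in the setting of \cite{dcgp} and keep most of its notation. Data points are pairs $(x,y) \in \mathcal X \times \mathcal Y \subseteq \Real^d \times \Real$, the loss is a function $\ell : \Real \times \mathcal Y \to \Real_+$, and $\|\cdot\|$ is the Euclidean norm. We fix two constants $R, L > 0$.

\begin{assumption}[Bounded Inputs] \label{asm:inputs}
Every $x \in \mathcal X$ satisfies $\|x\| \le R$.
\end{assumption}

\begin{assumption}[Convex Lipschitz Loss] \label{asm:loss}
Each function $\ell(\cdot,y)$ is convex and $L$-Lipschitz.
\end{assumption}

\subsection{Single-Task Learning}

A task is a distribution $\mu$ on $\mathcal X \times \mathcal Y$, observed through a dataset $Z_n = (x_k,y_k)_{k=1}^n \sim \mu^n$. For $\la > 0$ and a bias $h \in \Real^d$, the risk and the regularized risk of $w \in \Real^d$ are
\[
\cR_\mu(w) = \Exp_{(x,y)\sim\mu}\, \ell(\ip{x}{w},y),
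\qquad
\cR_{\mu,h}(w) = \cR_\mu(w) + \frac{\la}{2}\|w-h\|^2 .
\]
As in \cite{dcgp}, each risk $\cR_\mu$ is supposed to attain its minimum, and $w_\mu$ is the minimizer of least norm. Any other measurable choice of minimizer would do.

\subsection{Learning-to-Learn}

Tasks are drawn independently from an environment $\rho$. The transfer risk of an algorithm $A$, and the benchmark to which it is compared, are
\[
\cE_n(A) = \Exp_{\mu\sim\rho}\,\Exp_{Z_n\sim\mu^n}\, \cR_\mu(A(Z_n)),
\qquad
\cE_\rho = \Exp_{\mu\sim\rho}\, \cR_\mu(w_\mu).
\]
The similarity of the tasks is measured by
\[
\Var_b^2 = \frac12\, \Exp_{\mu\sim\rho}\, \|w_\mu - b\|^2, \qquad b \in \Real^d,
\]
which is smallest at $b = \mean = \Exp_{\mu\sim\rho}\, w_\mu$. For the theorem to be meaningful, $\cE_\rho$ and $\Var_\mean$ must be finite, and we take them to be so. All expectations below are then finite, since the risks are Lipschitz and the iterates are bounded (see Eq.~\eqref{eq:running}).

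\section{SGD against a Competitor with a Different Bias}
\label{sec:inner}

The inner algorithm of \cite{dcgp} is recalled in Alg.~\ref{alg:inner}; subgradients are selected by any fixed measurable rule that does not look at future points. Along with the estimator $\bar w_h$, it returns the vector $\hat\nabla_h$ that will drive the meta-algorithm. Both are functions of $h$ and $Z_n$.

\begin{algorithm}[t]
\caption{Within-Task Algorithm \cite[Alg.~1]{dcgp}} \label{alg:inner}
\begin{algorithmic}
\State {\bf Input} \ $\la>0$, bias $h$, dataset $Z_n = (x_k,y_k)_{k=1}^n$
\State {\bf Initialization} \ $w_h^{(1)} = h$
\State {\bf For} \ $k=1$ to $n$
\State \qquad $g_k = u_k x_k$, where $u_k$ is a subgradient of $\ell(\cdot,y_k)$ at $\ip{x_k}{w_h^{(k)}}$
\State \qquad $s_k = g_k + \la\,(w_h^{(k)} - h)$
\State \qquad $w_h^{(k+1)} = w_h^{(k)} - s_k/(k\la)$
\State {\bf Return} \ $\bar w_h = \frac1n \sum_{k=1}^n w_h^{(k)}$ \ and \ $\hat\nabla_h = -\la\,(w_h^{(n+1)} - h)$
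\end{algorithmic}
\end{algorithm}

For $b=h$, the next statement is the classical guarantee for strongly convex SGD. Giving the competitor a different bias $b$ costs one linear term, whose coefficient is the mean of $\hat\nabla_h$.

\begin{proposition}[Two-Bias Inequality] \label{prop:key}
Under Asm.~\ref{asm:inputs} and Asm.~\ref{asm:loss}, the output of Alg.~\ref{alg:inner} always satisfies $\|\hat\nabla_h\| \le LR$. Moreover, for every task $\mu$ and all $h,b,w \in \Real^d$,
\begin{equation} \label{eq:key}
\Exp_{Z_n\sim\mu^n}\, \cR_{\mu,h}(\bar w_h)
\le \cR_{\mu,b}(w) + \ip{\Exp_{Z_n\sim\mu^n} \hat\nabla_h}{h-b} + \cnl,
\end{equation}
where $\cnl = 2R^2L^2(\log n+1)/(\la n)$.
\end{proposition}

\begin{proof}
Measure each vector from its own bias: let $v_k = w_h^{(k)} - h$ and $v = w-b$. The update reads $k\la v_{k+1} = (k-1)\la v_k - g_k$, so that
\begin{equation} \label{eq:running}
-\la v_{k+1} = \frac1k \sum_{i=1}^k g_i,
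\qquad\text{and in particular}\qquad
\hat\nabla_h = \frac1n\sum_{k=1}^n g_k .
\end{equation}
Since $\|g_i\| \le LR$ and $v_1=0$, it follows that $\|\hat\nabla_h\| \le LR$ and $\|s_k\| = \|g_k + \la v_k\| \le 2LR$.

Write $\ell_{k,h}(\cdot) = \ell(\ip{x_k}{\cdot},y_k) + \frac\la2\|\cdot - h\|^2$. The subgradient inequality and the identity $w_h^{(k)} - w = (v_k - v) + (h-b)$ give
\begin{align*}
\ell_{k,h}(w_h^{(k)}) - \ell_{k,b}(w) - \ip{g_k}{h-b}
&\le \ip{g_k}{v_k-v} + \frac\la2\|v_k\|^2 - \frac\la2\|v\|^2 \\
&= \ip{s_k}{v_k-v} - \frac\la2\|v_k-v\|^2 \\
&= \frac{(k-1)\la}{2}\|v_k-v\|^2 - \frac{k\la}{2}\|v_{k+1}-v\|^2 + \frac{\|s_k\|^2}{2k\la},
\end{align*}
where the last line comes from squaring $v_{k+1}-v = (v_k-v) - s_k/(k\la)$. Now average over $k$. The first two terms telescope to a non-positive quantity, and the third contributes at most $\cnl$, because $\sum_{k=1}^n 1/k \le \log n+1$. By Eq.~\eqref{eq:running}, we get
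\begin{equation} \label{eq:pathwise}
\frac1n\sum_{k=1}^n \ell_{k,h}(w_h^{(k)})
\le \frac1n\sum_{k=1}^n \ell_{k,b}(w) + \ip{\hat\nabla_h}{h-b} + \cnl .
\end{equation}
Finally, take expectations. On the right, $\Exp\,\ell_{k,b}(w) = \cR_{\mu,b}(w)$. On the left, $w_h^{(k)}$ is independent of $(x_k,y_k)$, so we obtain $\frac1n\sum_k \Exp\,\cR_{\mu,h}(w_h^{(k)})$, which is at least $\Exp\,\cR_{\mu,h}(\bar w_h)$ by Jensen's inequality.
\end{proof}

\section{Comparing Two Bias Terms}
\label{sec:compare}

We now average over the environment. Consider the regularized transfer risk of the inner algorithm and the mean of its second output,
\[
J(h) = \Exp_{\mu\sim\rho}\,\Exp_{Z_n\sim\mu^n}\, \cR_{\mu,h}(\bar w_h),
\qquad
D(h) = \Exp_{\mu\sim\rho}\,\Exp_{Z_n\sim\mu^n}\, \hat\nabla_h .
\]
These are deterministic functions of $h$, and $\cE_n(\bar w_h) \le J(h)$ because the penalty is non-negative.

\begin{corollary}[Two Choices of the Competitor] \label{cor:two}
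Under Asm.~\ref{asm:inputs} and Asm.~\ref{asm:loss}, for all $h,b\in\Real^d$,
\begin{align}
J(h) &\le \cE_\rho + \la \Var_b^2 + \ip{D(h)}{h-b} + \cnl, \label{eq:target} \\
J(h) &\le J(b) + \ip{D(h)}{h-b} + \cnl . \label{eq:self}
\end{align}
\end{corollary}

\begin{proof}
For Eq.~\eqref{eq:target}, put $w=w_\mu$ in Eq.~\eqref{eq:key} and integrate over $\mu\sim\rho$. For Eq.~\eqref{eq:self}, fix any dataset $Z_n'$ and put $w = \bar w_b(Z_n')$ in Eq.~\eqref{eq:key}; then integrate over $Z_n'\sim\mu^n$ and $\mu\sim\rho$.
\end{proof}

With $b=h$, Eq.~\eqref{eq:target} yields the bound for a fixed bias in \cite[Sec.~4]{dcgp}. Eq.~\eqref{eq:self} says that $J$ has a supporting hyperplane at every point, up to the error $\cnl$. This is all that is needed in order to average biases.

\begin{remark}[Lack of Convexity]
The error in Eq.~\eqref{eq:self} cannot be dropped. Take $d=1$, $n=2$, $\la=1$, the absolute loss, and a single task concentrated at $(x,y)=(1,0)$. For $h\ne0$ we have $\bar w_h = h - {\rm sign}(h)/2$, so $\cE_n(\bar w_h) = \bigl|\,|h|-1/2\,\bigr|$ and $J(h) = \cE_n(\bar w_h)+1/8$. Both are larger at $h=1/4$ than at $h=\pm1/2$, so neither is convex.
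\end{remark}

\section{Estimating the Bias}
\label{sec:meta}

\subsection{The Meta-Algorithm}

The meta-algorithm of \cite{dcgp} is recalled in Alg.~\ref{alg:meta}. The bias $h^{(t)}$ is determined by the first $t-1$ datasets, and $Z_n^{(t)}$ is independent of them. Therefore
\begin{equation} \label{eq:conditional}
\Exp\bigl[\hat\nabla^{(t)} \,\big|\, Z_n^{(1)},\dots,Z_n^{(t-1)}\bigr] = D(h^{(t)}).
\end{equation}

\begin{algorithm}[t]
\caption{Meta-Algorithm \cite[Alg.~2]{dcgp}} \label{alg:meta}
\begin{algorithmic}
\State {\bf Input} \ step size $\gamma$, inner parameter $\la>0$
\State {\bf Initialization} \ $h^{(1)} = 0$
\State {\bf For} \ $t=1$ to $T$
\State \qquad Receive $Z_n^{(t)} \sim \mu_t^n$ from a new task $\mu_t\sim\rho$
\State \qquad Run Alg.~\ref{alg:inner} on $Z_n^{(t)}$ with bias $h^{(t)}$, and let $\hat\nabla^{(t)} = \hat\nabla_{h^{(t)}}(Z_n^{(t)})$
\State \qquad $h^{(t+1)} = h^{(t)} - \gamma\hat\nabla^{(t)}$
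\State {\bf Return} \ $\bar h_T = \frac1T\sum_{t=1}^T h^{(t)}$
\end{algorithmic}
\end{algorithm}

\subsection{Statistical Analysis}

The main theorem of \cite[Sec.~5.3]{dcgp} is Eq.~\eqref{eq:tuned} below with $b=\mean$ and with $1$ in place of the factor $3/4$.

\begin{theorem}[Excess Transfer Risk Bound for the Learned Bias] \label{thm:main}
Let Asm.~\ref{asm:inputs} and Asm.~\ref{asm:loss} hold, let $\bar h_T$ be returned by Alg.~\ref{alg:meta} with parameters $\gamma,\la>0$, and let $\bar w_{\bar h_T}$ denote Alg.~\ref{alg:inner} with bias $\bar h_T$ and the same $\la$. Then, for every $b\in\Real^d$,
\begin{equation} \label{eq:general}
\Exp\,\cE_n(\bar w_{\bar h_T}) - \cE_\rho
\le \la\Var_b^2 + \frac{4R^2L^2(\log n+1)}{\la n} + \frac{\|b\|^2}{2\gamma T} + \frac{\gamma L^2R^2}{2},
\end{equation}
the expectation being over the $T$ training datasets. In particular, if $\Var_b>0$ and
\begin{equation} \label{eq:parameters}
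\la = \frac{2RL}{\Var_b}\sqrt{\frac{\log n+1}{n}},
\qquad
\gamma = \frac{\sqrt2\,\|b\|}{LR\sqrt{T a_n}},
\qquad\text{where}\quad
a_n = 1+\frac{4(\log n+1)}{n},
\end{equation}
then
\begin{equation} \label{eq:tuned}
\Exp\,\cE_n(\bar w_{\bar h_T}) - \cE_\rho
\le 4RL\,\Var_b \sqrt{\frac{\log n+1}{n}} + \frac34\,\|b\|\,LR\,\sqrt{\frac{2a_n}{T}} .
\end{equation}
\end{theorem}

\begin{proof}
Cor.~\ref{cor:two} holds for all pairs of biases, so it may be evaluated at random ones. Apply Eq.~\eqref{eq:self} to the pairs $(\bar h_T,h^{(t)})$ and average over $t$. The linear terms cancel, since $\sum_t(\bar h_T-h^{(t)})=0$. Then apply Eq.~\eqref{eq:target} to the pairs $(h^{(t)},b)$. This gives
\begin{align*}
\cE_n(\bar w_{\bar h_T}) \le J(\bar h_T)
&\le \frac1T\sum_{t=1}^T J(h^{(t)}) + \cnl \\
&\le \cE_\rho + \la\Var_b^2 + 2\cnl + \frac1T\sum_{t=1}^T \ip{D(h^{(t)})}{h^{(t)}-b}.
\end{align*}
By Eq.~\eqref{eq:conditional}, replacing $D(h^{(t)})$ with $\hat\nabla^{(t)}$ does not change the expectation of the last sum. Squaring $h^{(t+1)}-b = (h^{(t)}-b)-\gamma\hat\nabla^{(t)}$, and using $h^{(1)}=0$ and $\|\hat\nabla^{(t)}\|\le LR$, we find
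\[
\sum_{t=1}^T \ip{\hat\nabla^{(t)}}{h^{(t)}-b}
= \sum_{t=1}^T \Bigl( \frac{\|h^{(t)}-b\|^2-\|h^{(t+1)}-b\|^2}{2\gamma} + \frac\gamma2\|\hat\nabla^{(t)}\|^2 \Bigr)
\le \frac{\|b\|^2}{2\gamma} + \frac{\gamma TL^2R^2}{2}.
\]
This proves Eq.~\eqref{eq:general}.

With the parameters in Eq.~\eqref{eq:parameters}, each of the first two terms on the right of Eq.~\eqref{eq:general} equals $2RL\,\Var_b\sqrt{(\log n+1)/n}$. The last two add up to $\bigl(\frac14+\frac1{2a_n}\bigr)\|b\|LR\sqrt{2a_n/T}$, and Eq.~\eqref{eq:tuned} follows from $a_n\ge1$. In the special case $b=0$, Eq.~\eqref{eq:parameters} prescribes $\gamma=0$. Then $h^{(t)}=b$ for all $t$, so the sum of inner products vanishes and Eq.~\eqref{eq:tuned} holds as well.
\end{proof}

We close with three comments on the relation to the original analysis.

\begin{remark}[The Step Size]
In \cite[App.~G]{dcgp} the second moment of $\hat\nabla^{(t)}$ is bounded by $2a_nL^2R^2$, through a comparison with the exact gradient of the surrogate. This is the origin of $a_n$. The step size stated there is twice the minimizer of the resulting bound, and substituting it in that bound gives a factor $5/4$ in place of the announced $1$. Thm.~\ref{thm:main} shows that the statement is nevertheless correct as printed. For $b\neq0$, the choice $\gamma=\|b\|/(LR\sqrt T)$ in Eq.~\eqref{eq:general} lowers the second term of Eq.~\eqref{eq:tuned} to $\|b\|LR/\sqrt T$.
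\end{remark}

\begin{remark}[Recovering the $\epsilon$-Subgradient]
The surrogate of \cite{dcgp} is $\mathcal L_{Z_n}(b) = \min_w \frac1n\sum_k \ell_{k,b}(w)$. Since Eq.~\eqref{eq:pathwise} holds for every dataset and every $w$, minimizing over $w$ gives, for all $b$,
\[
\mathcal L_{Z_n}(b) \ge \mathcal L_{Z_n}(h) + \ip{\hat\nabla_h}{b-h} - \epsilon,
\qquad
\epsilon = \cnl + \mathcal L_{Z_n}(h) - \frac1n\sum_{k=1}^n \ell_{k,h}(w_h^{(k)}).
\]
This is the $\epsilon$-subgradient property obtained by duality in \cite[Apps.~D--E]{dcgp}.
\end{remark}

\begin{remark}[Beyond Linear Prediction]
The dual problem of \cite{dcgp} is built from the matrix of the inputs. Here the form of the loss entered only through its convexity in $w$ and the bound $\|g_k\|\le LR$. The proof therefore applies unchanged to non-negative, convex, $G$-Lipschitz losses $w\mapsto f(w,z)$ on a separable Hilbert space, with $g_k$ a measurably chosen subgradient and $G$ in place of $LR$.
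\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The transfer risk bound of \cite{dcgp} follows from the single-task analysis of SGD once the competitor is given its own bias. The resulting inequality both identifies the direction followed by the meta-algorithm and justifies averaging its iterates. Our argument relies on the bias acting by translation. It would be interesting to know whether other meta-parameters, such as the feature maps considered in \cite{owo}, admit an equally direct treatment.

\begin{thebibliography}{99}

\bibitem{baxter}
J.~Baxter.
A model of inductive bias learning.
\emph{Journal of Artificial Intelligence Research}, 12:149--198, 2000.

\bibitem{ccg}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
On the generalization ability of on-line learning algorithms.
\emph{IEEE Transactions on Information Theory}, 50(9):2050--2057, 2004.

\bibitem{cutkosky}
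A.~Cutkosky.
Combining online learning guarantees.
In \emph{Conference on Learning Theory}, 2019. arXiv:1902.09003.

\bibitem{dcgp}
G.~Denevi, C.~Ciliberto, R.~Grazzi, and M.~Pontil.
Learning-to-learn stochastic gradient descent with biased regularization.
In \emph{International Conference on Machine Learning}, 2019.
References are to the March 2019 version, arXiv:1903.10399.

\bibitem{conditional}
G.~Denevi, M.~Pontil, and C.~Ciliberto.
The advantage of conditional meta-learning for biased regularization and fine-tuning.
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2008.10857.

\bibitem{owo}
G.~Denevi, D.~Stamos, C.~Ciliberto, and M.~Pontil.
Online-within-online meta-learning.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{free}
G.~Denevi, D.~Stamos, and M.~Pontil.
Online parameter-free learning of multiple low variance tasks.
In \emph{Conference on Uncertainty in Artificial Intelligence}, 2020. arXiv:2007.05732.

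\bibitem{dgn}
O.~Devolder, F.~Glineur, and Y.~Nesterov.
First-order methods of smooth convex optimization with inexact oracle.
\emph{Mathematical Programming}, 146:37--75, 2014.

\bibitem{hak}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning}, 69:169--192, 2007.

\bibitem{aruba}
M.~Khodak, M.-F.~Balcan, and A.~Talwalkar.
Adaptive gradient-based meta-learning methods.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1906.02717.

\bibitem{provable}
M.~Khodak, M.-F.~Balcan, and A.~Talwalkar.
Provable guarantees for gradient-based meta-learning.
In \emph{International Conference on Machine Learning}, 2019. arXiv:1902.10644.

\bibitem{gap}
S.~Shalev-Shwartz and S.~M.~Kakade.
Mind the duality gap: Logarithmic regret algorithms for online optimization.
In \emph{Advances in Neural Information Processing Systems}, 2008.

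\bibitem{zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{International Conference on Machine Learning}, 2003.

\end{thebibliography}

\end{document}
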